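# The price of nested principal components

Claude

*Autonomous unpublished manuscript*

**Abstract.** One embedding often has to serve several budgets, with each user keeping only its leading coordinates. For a single covariance matrix, PCA makes every such truncation optimal. If performance is measured in the worst of several domains, as in fair PCA, the optimal subspaces are no longer nested. We determine how much one ordered basis must lose against them. With $m$ domains in dimension $p$, the best factor that can be guaranteed at all ranks simultaneously is exactly $4$ for reconstruction error ($\mathrm e$ for random bases), $\Theta(\log p)$ for regret, and $\Theta(m)$ for explained variance. Choosing the components greedily can lose a factor of order $m^2$ under each criterion, already for $p=3$. Our upper bounds are constructive. They also show that every bounded subset of a Hilbert space admits nested subspaces that attain all of its Kolmogorov widths within a factor of $2$, with no increase in dimension. This constant is optimal, even for nonlinear decoders.

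## 1 Introduction

Low-dimensional representations are often computed before the available dimension is known. A retrieval system shortens its embeddings to fit a device, and an analyst decides how many components to keep after inspecting them. Both rely on an ordered basis whose first $k$ vectors are useful for every $k$.

Principal component analysis (PCA) provides such a basis. If $V_k$ is spanned by the $k$ leading eigenvectors of a covariance matrix $\Sigma$, then
$$V_k\in\operatorname*{arg\,min}_{\dim V=k}\operatorname{Tr}\big(\Sigma(I-P_V)\big)\quad\text{for all }k,\qquad V_1\subset V_2\subset\cdots,\tag{1}$$
where $P_V$ is the orthogonal projection onto $V$.

Now suppose that the data come from several domains, such as demographic groups or measurement sites, with covariances $\Sigma_1,\dots,\Sigma_m$. Fair and distributionally robust PCA replace the objective in (1) by its value in the worst domain. The two properties in (1) then conflict: the best line can be nearly orthogonal to the best plane (Example 1). This paper answers the following question.

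> *By what factor must a single ordered basis fall short of subspaces that are optimized separately for each rank?*

We call this factor the price of nestedness. Reconstruction error, regret and explained variance have the same optimizers in classical PCA, but their prices turn out to be of three different orders (Table 1).

### 1.1 Related work

**Worst-case PCA at a fixed rank.** Samadi et al. (2018) minimize the largest regret across groups, Tantipongpipat et al. (2019) maximize the smallest explained variance, and Song et al. (2024) minimize the largest reconstruction error. Fries et al. (2026) show that these criteria also control every covariance in the convex hull of the observed ones. We use their result in Remark 7.

**Ordered components.** The closest work is that of Matakos et al. (2025). They point out that fair PCA lacks the containment property in (1), and they restore it by selecting one component at a time. Fries et al. (2026) give an example in which sequential selection is suboptimal, and propose ordering a basis by backward elimination. Nested representations are also trained directly (Rippel et al., 2014; Kusupati et al., 2022; Szwagier and Pennec, 2025). As far as we know, none of these methods has a bound against the worst-case optimum of every rank.

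**Kolmogorov widths.** For rank-one covariances, the optimal reconstruction errors are squared Kolmogorov widths $d_k^2$. The usual way to obtain nested spaces is to add up optimal spaces of dyadic dimensions. This compares dimension $k$ with $d_{\lfloor k/4\rfloor}$ (e.g., Krieg and Ullrich, 2021), which can exceed $d_k$ by an arbitrary factor. The comparisons with $d_k$ itself that we know of deteriorate with the dimension. The reduced basis greedy algorithm loses at most $2^{k+1}/\sqrt3$ (Binev et al., 2011), and the axes of the John ellipsoid lose at most $\sqrt p$. Theorem 9 replaces these factors by the optimal constant $2$.

**Techniques.** Doubling and the constants $4$ and $\mathrm e$ are classical in online bidding and incremental optimization (Chrobak et al., 2008; Lin et al., 2010). Given Lemma 3, our upper bound for reconstruction error follows their scheme. For the lower bound, we extract a bidding sequence from an arbitrary basis, adapting the extreme-point argument used for widths of cubes (see Pinkus, 1985). For regret, we reduce the problem to binary search with priced comparisons (Charikar et al., 2002). For explained variance, we use random rank reduction in the style of Luo et al. (2007) and So et al. (2008).

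### 1.2 Contributions and outline

We determine the price of nestedness exactly for reconstruction error, and up to absolute constants for regret and explained variance. Our constructions accept arbitrary solutions of the fixed-rank problems, so they can be combined with any exact or approximate solver.

Section 2 defines the price, shows that greedy selection can fail, and states an exchange lemma. Section 3 contains the three main theorems. Section 4 treats other losses and Kolmogorov widths, and Section 5 discusses what remains open. Appendix A contains the proofs.

### 1.3 Notation

We write $[n]:=\{1,\dots,n\}$. For a subspace $V$, let $Q_V:=I-P_V$. The eigenvalues of a symmetric matrix $\Sigma$ are $\lambda_1(\Sigma)\ge\lambda_2(\Sigma)\ge\cdots$, and $\preceq$ is the positive semidefinite order. A *flag* in $\mathbb R^p$ is a chain $V_0\subset V_1\subset\dots\subset V_p$ with $\dim V_k=k$. Equivalently, $V_k=\operatorname{span}(v_1,\dots,v_k)$ for an ordered orthonormal basis.

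## 2 Nested worst-case PCA

### 2.1 Setting and motivation

**Setting 1 (Domains and criteria).** Let $\Sigma_1,\dots,\Sigma_m\in\mathbb R^{p\times p}$ be positive semidefinite. For a symmetric matrix $\Sigma$, the regret of a subspace $V$ is
$$R_\Sigma(V):=\sum_{i=1}^{\dim V}\lambda_i(\Sigma)-\operatorname{Tr}(\Sigma P_V)\ \ge 0 .$$
The worst-case reconstruction error, regret and explained variance are
$$\operatorname{Rec}(V):=\max_{g\in[m]}\operatorname{Tr}(\Sigma_gQ_V),\quad \operatorname{Reg}(V):=\max_{g\in[m]}R_{\Sigma_g}(V),\quad \operatorname{Var}(V):=\min_{g\in[m]}\operatorname{Tr}(\Sigma_gP_V).$$
We denote their optimal values over $k$-dimensional subspaces by $\operatorname{Rec}_k^*$, $\operatorname{Reg}_k^*$ and $\operatorname{Var}_k^*$.

**Definition 1 (Price of nestedness).** The price for reconstruction error is the infimum of all $\rho$ such that some flag satisfies $\operatorname{Rec}(V_k)\le\rho\operatorname{Rec}_k^*$ for all $k\in[p]$. The prices for regret and explained variance are defined in the same way, by $\operatorname{Reg}(V_k)\le\rho\operatorname{Reg}_k^*$ and $\operatorname{Var}_k^*\le\rho\operatorname{Var}(V_k)$.

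One baseline is PCA of $\sum_g\Sigma_g$. It minimizes both the sum of the reconstruction errors and the sum of the regrets, so it achieves the factor $m$ for these two criteria. Another baseline starts from the best line and extends it. The following example shows the risk of doing so.

**Example 1.** Let $p=3$, $m\ge2$, $\epsilon\in(0,1/2]$, and $\Sigma_g:=x_gx_g^\top$, where
$$x_g:=\big(\sqrt\epsilon,\ \cos(2\pi g/m),\ \sin(2\pi g/m)\big)^\top .$$
The first coordinate axis explains variance $\epsilon$ in every domain, and the plane orthogonal to it explains variance $1$. Every line in that plane is almost orthogonal to some $x_g$. Thus, if $\epsilon$ is small but exceeds $\pi^2/m^2$, the best line is close to the first axis, and no plane containing it is good.

**Proposition 2 (Greedy selection).** *In Example 1, let $m\ge10$ and $\epsilon=10/m^2$. For each of the three criteria, every flag that is optimal at rank one loses a factor of at least $m^2/50$ at rank two.*

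| | Reconstruction error | Regret | Explained variance |
|---|---|---|---|
| Upper bound | $4$ | $(1+o(1))\log_2p$ | $33m$ |
| Lower bound | $4$ | $(\tfrac14-o(1))\log_2p$ | $m/10$ |

*Table 1: The supremum of the price of nestedness over all instances (with given $p$ for regret, and given $m$ for explained variance).*

### 2.2 Aligning a flag with a subspace

Our main tool makes a flag pass through a prescribed subspace $U$ of dimension $d$. We project the first $d$ basis vectors onto $U$ and orthonormalize them in increasing order. We project the others onto $U^\perp$ and orthonormalize them in decreasing order. We call this *aligning* the flag with $U$.

**Lemma 3 (Exchange).** *Let $(V_j)$ be a flag and let $\dim U=d$. There is a flag $(V_j')$ with $V_d'=U$ such that the following statements hold for all $j$.*

*i) There is a $d$-dimensional subspace $Z_j$ with $P_{V_j'}+P_{Z_j}=P_{V_j}+P_U$.*

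*ii) $Q_{V_j'}\preceq Q_{V_j}+Q_U$.*

*iii) $R_\Sigma(V_j')\le R_\Sigma(V_j)+R_\Sigma(U)$ for every symmetric $\Sigma$.*

Statement i) does not involve a covariance matrix. Since explained variance is linear in the covariance, one alignment controls all domains at once.

## 3 Guarantees and matching lower bounds

Throughout this section, we work in Setting 1, and $U_1,\dots,U_p$ are arbitrary subspaces with $\dim U_k=k$. Taking them to be optimal gives bounds on the price.

### 3.1 Reconstruction error

**Theorem 4 (Price for reconstruction error).**

*i) There is a flag with $\operatorname{Rec}(V_k)\le4\operatorname{Rec}(U_k)$ for all $k$. There is a random flag with $\mathbb E\operatorname{Rec}(V_k)\le\mathrm e\operatorname{Rec}(U_k)$ for all $k$.*

*ii) For every $\rho<4$, there is an instance in which every flag has $\operatorname{Rec}(V_k)>\rho\operatorname{Rec}_k^*$ for some $k$. For every $\rho<\mathrm e$, there is an instance in which every random flag has $\mathbb E\operatorname{Rec}(V_k)>\rho\operatorname{Rec}_k^*$ for some $k$. In both cases, the covariances have rank one and equal traces.*

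For each power of two, the construction selects the first rank whose error is at most that value. It then aligns a flag with the selected subspaces, from the smallest to the largest. Early components are therefore revised whenever later ones are added.

### 3.2 Regret

Regret is not monotone in the subspace, so ranks cannot be skipped. We instead arrange all ranks in a binary search tree and merge flags from the leaves upward. Each rank then pays only for itself and its ancestors.

**Theorem 5 (Price for regret).**

*i) There is a flag with*
$$\operatorname{Reg}(V_k)\le\big(4\log_2(k+1)+8\big)\operatorname{Reg}(U_k)\quad\text{for all }k.$$
*With $\ell:=\log_2(p+1)$, there is also a flag with $\operatorname{Reg}(V_k)\le\big(\ell+4+2\sqrt{2\ell+4}\big)\operatorname{Reg}(U_k)$ for all $k$.*

*ii) Let $p\ge4$ and $h:=\lfloor\log_2p\rfloor-1$. There are $2^h$ diagonal covariances with equal traces such that, for every deterministic or random flag, some $k$ satisfies $\operatorname{Reg}_k^*\le1$ and $\mathbb E\operatorname{Reg}(V_k)\ge h/4$.*

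The first bound in i) does not depend on the ambient dimension or on the number of domains. The flags of Theorems 4 and 5 are computed with $O(p)$ alignments, using only the subspaces $U_k$ and their losses.

### 3.3 Explained variance

For explained variance, no bound in terms of $p$ alone is possible.

**Theorem 6 (Price for explained variance).**

*i) There is a flag with $\operatorname{Var}(U_k)\le33m\operatorname{Var}(V_k)$ for all $k$. For $k\ge3$, the same flag satisfies $\operatorname{Var}(U_k)\le4\mathrm e\,(3m)^{\min\{1,8/k\}}\operatorname{Var}(V_k)$.*

*ii) For every $m\ge2$, Example 1 with $\epsilon=1/m$ has price at least $m/10$.*

The large loss is confined to the first few ranks: for $k\ge8\ln(3m)$, the factor in i) is below $30$.

**Remark 7 (Unseen domains and normalization).** For each of the three criteria and every subspace, the worst case over the convex hull of $\Sigma_1,\dots,\Sigma_m$ equals the worst case over $\Sigma_1,\dots,\Sigma_m$ (Fries et al., 2026). Theorems 4–6 therefore hold unchanged when performance is evaluated over this hull. They also hold when each covariance is divided by its trace, because the upper bounds allow arbitrary covariances and the lower bounds use equal traces.

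## 4 Extension: other losses and Kolmogorov widths

Lemma 3 ii) is a matrix inequality, so it applies beyond mean squared error.

**Proposition 8 (Subadditive losses).** *Let $\Psi$ map positive semidefinite matrices to $[0,\infty)$. Suppose that $\Psi(A)\le\Psi(B)$ whenever $A\preceq B$, and that $\Psi(A+B)\le\Psi(A)+\Psi(B)$ for all $A,B$. Then Theorem 4 i) holds with $\Psi(Q_V)$ in place of $\operatorname{Rec}(V)$.*

For example, let $\mathbf x_g$ be an observation from domain $g$. The choice $\Psi(A)=\max_g\mathbb E(\mathbf x_g^\top A\mathbf x_g)^{z/2}$ with $0<z\le2$ covers robust subspace fitting with unsquared distances. The choice $\Psi(A)=\max_g\lambda_1(\Sigma_g^{1/2}A\Sigma_g^{1/2})$ covers approximation in the spectral norm.

For a nonempty bounded subset $K$ of a real Hilbert space $H$, the Kolmogorov widths are
$$d_k(K):=\inf_{\dim V\le k}\ \sup_{x\in K}\|Q_Vx\|.$$

**Theorem 9 (Nested Kolmogorov widths).**

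*i) For every such $K$, there are subspaces $V_1\subseteq V_2\subseteq\cdots$ with $\dim V_k\le k$ and $\sup_{x\in K}\|Q_{V_k}x\|\le2d_k(K)$ for all $k$.*

*ii) For every $c<2$, there are $p$ and a symmetric convex body $K\subset\mathbb R^p$ with the following property. For all linear functionals $\phi_1,\dots,\phi_p$ and all maps $D_k:\mathbb R^k\to\mathbb R^p$, some $k$ satisfies*
$$\sup_{x\in K}\big\|x-D_k(\phi_1(x),\dots,\phi_k(x))\big\|>c\,d_k(K).$$

## 5 Discussion

The choice of criterion matters when one representation must serve many ranks. Nestedness costs a constant for reconstruction error and a logarithm for regret. For explained variance, it can cost a factor proportional to the number of domains. In all three cases, insisting on the best first component can cost much more than necessary.

Computing the inputs $U_k$ optimally is NP-hard in general (Tantipongpipat et al., 2019; Song et al., 2024). With an approximate solver, its approximation factor multiplies ours. Our lower bounds do not rely on computational assumptions.

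Three finer questions remain. First, the leading constant for regret lies between $1/4$ and $1$. Second, as a function of $m$ alone, we only know that the price for regret lies between $\frac14\lfloor\log_2m\rfloor$ and $m$. Third, our instances approach the constant $4$ only with many domains, and we do not know the exact price for a given small $m$.

## Appendix A. Proofs

### A.1 Additional results

**Lemma 10 (Dichotomy for Example 1).** *In Example 1, every flag satisfies $\operatorname{Var}(V_1)\le\pi^2/m^2$ or $\operatorname{Var}(V_2)\le4\epsilon+\pi^2/m^2$.*

*Proof.* Call a unit vector $u=(u_0,\bar u)\in\mathbb R\times\mathbb R^2$ *flat* if $\|\bar u\|\ge\sqrt\epsilon\,|u_0|$. In that case, the function $\theta\mapsto\sqrt\epsilon\,u_0+\langle\bar u,(\cos\theta,\sin\theta)\rangle$ has a zero. It is 1-Lipschitz, and every angle is within $\pi/m$ of some $2\pi g/m$. Hence $\langle u,x_g\rangle^2\le\pi^2/m^2$ for some $g$.

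Let $u,v$ be the first two basis vectors of the flag. If $u$ is flat, the first alternative holds. Otherwise $\|\bar u\|<\sqrt\epsilon$, so $\langle u,x_g\rangle^2\le4\epsilon$ for all $g$. Moreover, $v_0^2\le1-u_0^2=\|\bar u\|^2<1/2$. Thus $v$ is flat, and the second alternative holds. ∎

In a binary search tree on $[p]$, let $\operatorname{path}(k)$ consist of $k$ and its ancestors. The next lemma is a weighted variant of the priced search of Charikar et al. (2002).

**Lemma 11 (Search trees with costs).** *Let $r_1,\dots,r_p\ge0$ and $c>1$, and let $q_1,\dots,q_{p+1}>0$ have sum at most one. There is a binary search tree on $[p]$ such that, for all $k$,*
$$\sum_{j\in\operatorname{path}(k)}r_j\le c\Big(\log_2\frac1{q_k}+\frac{2c}{c-1}\Big)r_k .$$

*Proof.* We use the theorem of Gilbert and Moore (1959): for positive probabilities $\pi_0,\dots,\pi_s$, there is a binary search tree on $s$ keys whose $i$-th external leaf from the left has at most $\log_2(1/\pi_i)+2$ keys above it.

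Assign key $j$ the class $\lceil\log_cr_j\rceil$, or $-\infty$ if $r_j=0$. Give the open interval with integer endpoints $a<b$ the weight $q_{a+1}+\dots+q_b$. Start with the interval $(0,p+1)$. If the current interval contains keys, those of lowest class split it into subintervals, whose weights add up to its weight. Arrange these keys in a Gilbert–Moore tree for the normalized weights. At each external leaf, continue recursively with the corresponding subinterval.

If $r_k=0$, all ancestors of $k$ have cost zero. Otherwise, the path to $k$ meets Gilbert–Moore trees numbered $u=0,\dots,t$, built on intervals of weights $\omega_0\ge\dots\ge\omega_t$. Their classes strictly increase and end with the class of $k$. Hence each key in tree $u$ costs at most $c^{1+u-t}r_k$.

In tree $t$, the key $k$ lies above the external leaf immediately to its left. The subinterval of that leaf has some weight $\omega_{t+1}\ge q_k$. For each $u\le t$, the path therefore contains at most $\log_2(\omega_u/\omega_{u+1})+2$ keys of tree $u$. Since $\omega_0\le1$, its cost is at most
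$$c\,r_k\sum_{u=0}^tc^{u-t}\Big(\log_2\frac{\omega_u}{\omega_{u+1}}+2\Big)\le c\,r_k\Big(\log_2\frac1{q_k}+\frac{2c}{c-1}\Big).\qquad∎$$

**Lemma 12 (Random subspaces).** *Let $\dim U=d$, and let $S$ be a uniformly random $j$-dimensional subspace of $U$, where $1\le j\le d$. With probability at least $2/3$,*
$$\operatorname{Var}(S)\ge\frac{j}{\mathrm e\,d}\,(3m)^{-2/j}\operatorname{Var}(U).$$

*Proof.* We may assume that $\operatorname{Var}(U)>0$. Fix $g$, and let $Y:=\operatorname{Tr}(\Sigma_gP_S)/\operatorname{Tr}(\Sigma_gP_U)$. Diagonalizing $P_U\Sigma_gP_U$ shows that $Y$ is a convex combination of variables $\|P_Su\|^2$ with unit vectors $u\in U$.

Each of these has the law of $B:=G_j/G_d$, where $G_i$ is the sum of the first $i$ squared entries of a standard Gaussian vector. The variable $B$ is independent of $G_d$, and $\mathbb EG_d=d$. Two applications of Jensen's inequality give, for $s>0$,
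$$\mathbb E\,\mathrm e^{-sY}\le\mathbb E\,\mathrm e^{-sB}\le\mathbb E\,\mathrm e^{-sBG_d/d}=(1+2s/d)^{-j/2}.$$
Markov's inequality with $s=d/(2t)$ yields $\Pr(Y<tj/d)\le(\mathrm et)^{j/2}$. Choose $t=\mathrm e^{-1}(3m)^{-2/j}$ and take a union bound over $g$. ∎

### A.2 Proof of Proposition 2

All covariances have rank one and trace $1+\epsilon$. Hence $\operatorname{Reg}(V)=\operatorname{Rec}(V)=1+\epsilon-\operatorname{Var}(V)$ for all $V\ne\{0\}$, and the three criteria have the same optimal lines.

An optimal line satisfies $\operatorname{Var}(V_1)\ge\epsilon>\pi^2/m^2$. Lemma 10 then gives $\operatorname{Var}(V_2)\le50/m^2$, and so $\operatorname{Rec}(V_2)\ge1/2$. The plane of the last two coordinates shows that $\operatorname{Var}_2^*\ge1$ and $\operatorname{Rec}_2^*\le10/m^2$. The claim follows. ∎

### A.3 Proof of Lemma 3

**Proof of i).** Let $v_1,\dots,v_p$ be an orthonormal basis generating the flag. Set $V_0':=\{0\}$. For $j=1,\dots,d$, let $V_j'$ be any $j$-dimensional subspace of $U$ containing $V_{j-1}'$ and $P_Uv_j$. In particular, $V_d'=U$.

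Let $C_j:=U\cap(V_j')^\perp$. For $z\in C_j$ and $i\le j$, we have $\langle z,v_i\rangle=\langle z,P_Uv_i\rangle=0$. Thus $Z_j:=V_j\oplus C_j$ is an orthogonal sum of dimension $d$, and
$$P_{Z_j}=P_{V_j}+P_{C_j}=P_{V_j}+P_U-P_{V_j'} .$$

For the remaining ranks, apply this construction to the flag $(V_{p-i}^\perp)_i$ and the subspace $U^\perp$. We obtain a chain $Y_0\subset\dots\subset Y_{p-d}=U^\perp$ and $(p-d)$-dimensional subspaces $\tilde Z_i$ with $P_{Y_i}+P_{\tilde Z_i}=Q_{V_{p-i}}+Q_U$. For $i<p-d$, set $V_{p-i}':=Y_i^\perp$ and $Z_{p-i}:=\tilde Z_i^\perp$. These $V'_{p-i}$ form a chain above $U$, and subtracting the last identity from $2I$ gives i).

**Proof of ii) and iii).** By i), $Q_{V_j'}+Q_{Z_j}=Q_{V_j}+Q_U$. Both sides involve one subspace of dimension $j$ and one of dimension $d$, so also
$$R_\Sigma(V_j')+R_\Sigma(Z_j)=R_\Sigma(V_j)+R_\Sigma(U).$$
Now use $Q_{Z_j}\succeq0$ and $R_\Sigma(Z_j)\ge0$. ∎

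### A.4 Proof of Theorem 4 i) and Proposition 8

It suffices to prove Proposition 8, since $\Psi(A)=\max_g\operatorname{Tr}(\Sigma_gA)$ satisfies its assumptions. For later use, we suppose only that $U_1,\dots,U_N$ are given, with $N\le p$. Write $w_k:=\Psi(Q_{U_k})$.

**Step 1: Successive alignment.** Given ranks $k_1<\dots<k_T$, start from any flag and align it with $U_{k_1},\dots,U_{k_T}$ in this order. After the $t$-th alignment, its member of dimension $k_t$ equals $U_{k_t}$. By Lemma 3 ii), the final flag satisfies
$$Q_{V_{k_t}}\preceq\sum_{s=t}^TQ_{U_{k_s}}\quad\text{for all }t\in[T].\tag{2}$$

**Step 2: Choice of ranks.** Fix $\gamma>1$ and $\xi\in[0,1)$, and let $\tau_i:=\gamma^{i+\xi}$ for $i\in\mathbb Z$. Whenever some $k\in[N]$ has $w_k\le\tau_i$, let $\kappa(i)$ be the smallest such $k$. The function $\kappa$ is nonincreasing. Apply Step 1 to its distinct values.

Suppose that $w_k\le\tau_i$. Then $\kappa(i)\le k$. Every selected rank $k_s\ge\kappa(i)$ equals $\kappa(i')$ for some $i'\le i$, and therefore has $w_{k_s}\le\tau_{i'}$. Different ranks correspond to different $i'$. By (2),
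$$\Psi(Q_{V_k})\le\Psi(Q_{V_{\kappa(i)}})\le\sum_{i'\le i}\tau_{i'}=\frac{\gamma}{\gamma-1}\,\tau_i .\tag{3}$$

If $w_k=0$, letting $i\to-\infty$ gives $\Psi(Q_{V_k})=0$. Otherwise, take the smallest $\tau_i\ge w_k$. For $\gamma=2$, we have $\tau_i<2w_k$, and (3) is at most $4w_k$. For $\gamma=\mathrm e$ and uniformly random $\xi$, the variable $\ln(\tau_i/w_k)$ is uniform on $[0,1)$. Then $\mathbb E\tau_i=(\mathrm e-1)w_k$, and the right-hand side of (3) has expectation $\mathrm e\,w_k$. ∎

### A.5 Proof of Theorem 4 ii)

Fix $\eta>0$ and $n\ge2$, and let $a_l:=(1+\eta)^l$. Decompose $\mathbb R^p$, with $p=2^n-1$, into orthogonal blocks $H_1,\dots,H_n$ with $\dim H_l=2^{l-1}$. Define
$$K:=\{x:\|P_{H_l}x\|^2\le a_l\text{ for all }l\in[n]\},\qquad \operatorname{Rec}_K(V):=\max_{x\in K}\|Q_Vx\|^2 .$$
The subspace $H_l^\perp$ has dimension $k_l:=p-2^{l-1}$ and satisfies $\operatorname{Rec}_K(H_l^\perp)=a_l$.

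**Step 1: Every flag determines a bidding sequence.** Fix a flag and let $W_l:=V_{k_l}^\perp$. Then $W_1\subset\dots\subset W_n$ and $\dim W_l=2^{l-1}$. We construct indices $0=l_0<l_1<\dots<l_T=n$ and points $y_1,\dots,y_T$ such that
$$y_t\in K\cap W_{l_{t-1}+1},\qquad\|P_{H_{l_s}}y_t\|^2=a_{l_s}\quad\text{for all }s\in[t].\tag{4}$$

Start with $y_0:=0$. Suppose that $y_{t-1}$ and $l:=l_{t-1}<n$ have been constructed. The first $l$ blocks have total dimension $2^l-1<\dim W_{l+1}$. Hence there is a nonzero $z\in W_{l+1}$ orthogonal to all of them. Let $y_t:=y_{t-1}+\alpha z$, with $\alpha\ge0$ maximal subject to $y_t\in K$.

By maximality, the constraint of some block $l_t$ with $P_{H_{l_t}}z\ne0$ is tight at $y_t$. Necessarily $l_t>l$. The first $l$ blocks are unchanged, and $y_{t-1}\in W_{l+1}$ by nestedness. This proves (4).

Let $b_t:=a_{l_t}$, so that $b_0=1$ and $b_T=a_n$. Let $s_t:=b_1+\dots+b_t$, with $s_0:=0$. For $l>l_{t-1}$, we have $y_t\in W_l$, and therefore
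$$\operatorname{Rec}_K(V_{k_l})\ge\|y_t\|^2\ge s_t .\tag{5}$$
The next two steps are the standard lower bounds for online bidding.

**Step 2: Deterministic flags.** Let $1\le\rho<4$, and choose $\eta$ such that $\beta:=\rho(1+\eta)<4$. We claim that, if $n$ is large enough in terms of $\rho$ and $\eta$, then for every flag
$$s_t>\rho\,a_{l_{t-1}+1}\quad\text{for some }t\in[T].\tag{6}$$

Otherwise, $s_t\le\beta b_{t-1}$ for all $t$. Thus $s_1\le\beta$, and $s_{t+1}\le\beta(s_t-s_{t-1})$ for $1\le t<T$. The ratios $f_t:=s_{t+1}/s_t>1$ then satisfy $f_1\le\beta$ and
$$f_t\le\beta(1-1/f_{t-1})\le(\beta/4)f_{t-1}\qquad(2\le t<T),$$
where we used $1-1/f\le f/4$. Hence $1<f_t\le4(\beta/4)^t$, which forces $T\le T_0:=1+\ln4/\ln(4/\beta)$. It follows that $a_n\le s_T\le4^{T_0}$, a contradiction for large $n$.

By (5) and (6), every flag has $\operatorname{Rec}_K(V_{k_l})>\rho\,a_l$ for some $l$.

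**Step 3: Random flags.** Let $\mu_l:=1/a_l$ for $l<n$, and $\mu_n:=(1+\eta)/(\eta a_n)$. Then $\sum_l\mu_la_l=n+1/\eta$, and $\sum_{l>j}\mu_l=1/(\eta a_j)$ for $0\le j<n$. By (5) and the inequality $f\ge\mathrm e\ln f$, every flag satisfies
$$\sum_{l=1}^n\mu_l\operatorname{Rec}_K(V_{k_l})\ge\sum_{t=1}^Tb_t\sum_{l>l_{t-1}}\mu_l=\frac1\eta\sum_{t=1}^T\frac{b_t}{b_{t-1}}\ge\frac{\mathrm e\,n\ln(1+\eta)}{\eta}.$$
Taking expectations shows that every random flag has some $l$ with
$$\frac{\mathbb E\operatorname{Rec}_K(V_{k_l})}{a_l}\ge\frac{\mathrm e\,n\ln(1+\eta)}{\eta n+1}.$$
The right-hand side tends to $\mathrm e$ as $n\to\infty$ and then $\eta\to0$.

**Step 4: Finitely many domains.** The set $K$ is the convex hull of the product of spheres on which all its constraints are tight. Let $x_1,\dots,x_m$ be a $\delta$-net of this product, with $0<\delta<1$, and set $\Sigma_g:=x_gx_g^\top$. These matrices have equal traces, and $\operatorname{Rec}_{k_l}^*\le a_l$.

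The map $x\mapsto\|Q_Vx\|$ is convex and 1-Lipschitz, so $\operatorname{Rec}(V)^{1/2}\ge\operatorname{Rec}_K(V)^{1/2}-\delta$. By (5), $\operatorname{Rec}_K(V_{k_l})\ge1$ for every flag. Hence $\operatorname{Rec}(V_{k_l})\ge(1-\delta)^2\operatorname{Rec}_K(V_{k_l})$. Applying Steps 2 and 3 with a slightly larger $\rho$ and choosing $\delta$ small proves both claims. ∎

### A.6 Proof of Theorem 5

**Proof of i).** We show by induction that, for every binary search tree on a set of ranks, there is a flag such that
$$R_\Sigma(V_k)\le\sum_{j\in\operatorname{path}(k)}R_\Sigma(U_j)\tag{7}$$
for all keys $k$ of the tree and all symmetric $\Sigma$. For the empty tree, any flag works.

Otherwise, let $d$ be the root. Take the flags given by the induction hypothesis for the two subtrees, and align each with $U_d$. Keep the members of dimension at most $d$ from the left flag, and those of dimension at least $d$ from the right flag. Both aligned flags pass through $U_d$, so the result is a flag. It satisfies (7) at $k=d$. At every other key, Lemma 3 iii) shows that the regret has increased by at most $R_\Sigma(U_d)$. This proves (7).

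Maximizing over the domains gives $\operatorname{Reg}(V_k)\le\sum_{j\in\operatorname{path}(k)}r_j$, where $r_j:=\operatorname{Reg}(U_j)$. We now use the tree of Lemma 11. The choice $c=2$ and $q_k=1/(k(k+1))$ gives the first bound. The choice $c=1+\sqrt{2/(\ell+2)}$ and $q_k=1/(p+1)$ gives the second.

**Proof of ii).** We construct sets that are pairwise almost nested but far from every chain.

Let $m:=2^h$, and consider the $m-1$ dyadic intervals $J\subseteq[m]$ of length at least two. Write $J^-$ and $J^+$ for the left and right halves of $J$. Label one coordinate of $\mathbb R^p$ by each $J$, and call $m-1$ further coordinates *fillers*. This is possible because $2m\le p$. For $g\in[m]$, let
$$A_g:=\{J:\ g\in J^-\text{ or }g>\max J\}\ \cup\ \{\text{the first }g-1\text{ fillers}\},\qquad k_g:=|A_g|.$$
Let $E_g$ be the coordinate subspace indexed by $A_g$, and set $\Sigma_g:=P_{E_g}$. Adding multiples of $I$ equalizes the traces without changing any regret, so we may work with these matrices.

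Let $g<g'$. An interval $J$ belongs to $A_g\setminus A_{g'}$ exactly when $g\in J^-$ and $g'\in J^+$. There is one such interval, so $|A_g\setminus A_{g'}|=1$. Since $A_{g'}\setminus A_g$ contains a filler, $k_g\le k_{g'}$. Also $k_1=h\ge1$. Consequently, for all $g\ne g'$,
$$R_{\Sigma_{g'}}(E_g)=\min\{k_g,k_{g'}\}-|A_g\cap A_{g'}|=1 .$$
Thus $\operatorname{Reg}_{k_g}^*\le1$ for all $g$.

Given a random flag, let $y_g(i)\in[0,1]$ be the expected $i$-th diagonal entry of $P_{V_{k_g}}$. By nestedness, $y_g(i)$ is nondecreasing in $g$. Since $\sum_iy_g(i)=k_g$,
$$2\,\mathbb E R_{\Sigma_g}(V_{k_g})=\sum_{i\in A_g}\big(1-y_g(i)\big)+\sum_{i\notin A_g}y_g(i).\tag{8}$$

Fix $J$, and pair each $g\in J^-$ with $g':=g+|J|/2\in J^+$. We have $J\in A_g$ and $J\notin A_{g'}$. In the sum of (8) over all domains, coordinate $J$ therefore contributes $1-y_g(J)+y_{g'}(J)\ge1$ for each pair. All other terms are nonnegative, so
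$$\sum_{g=1}^m\mathbb E R_{\Sigma_g}(V_{k_g})\ge\frac12\sum_J\frac{|J|}2=\frac{hm}4 .$$
Hence $\mathbb E\operatorname{Reg}(V_{k_g})\ge h/4$ for some $g$. ∎

### A.7 Proof of Theorem 6

**Proof of i).** The case $p=1$ is trivial, so let $p\ge2$. Replacing $U_k$ by an extension of $U_{k-1}$ whenever this is better, we may assume that $\nu_k:=\operatorname{Var}(U_k)$ is nondecreasing.

For each $i\ge1$ with $2^i\le p$, let $n_i:=\min\{2^{i+2},p\}$. Lemma 12 provides $S_i\subseteq U_{n_i}$ of dimension $2^i$ with
$$\operatorname{Var}(S_i)\ge\frac{(3m)^{-2/2^i}}{4\mathrm e}\,\nu_{n_i}.\tag{9}$$
A uniformly random line in a uniformly random plane of $U_{n_1}$ is uniform in $U_{n_1}$. By Lemma 12 and a union bound, we can therefore choose $S_1$ so that it also contains a line $S_0$ with $\operatorname{Var}(S_0)\ge\nu_2/(72\mathrm e\,m^2)$.

Set $V_1:=U_1$ if $\nu_2\le12\mathrm e\,m\,\nu_1$, and $V_1:=S_0$ otherwise. Refine the chain
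$$V_1\subseteq V_1+S_1\subseteq V_1+S_1+S_2\subseteq\cdots$$
to a flag. Counting dimensions shows that $S_i\subseteq V_k$ whenever $k\ge2^{i+1}-1$.

For $k\ge3$, choose $i\ge1$ with $2^{i+1}-1\le k<2^{i+2}-1$. Then $n_i\ge k$ and $2^i\ge\max\{2,k/4\}$. Thus (9) gives the factor $4\mathrm e\,(3m)^{\min\{1,8/k\}}$, which is at most $12\mathrm e\,m<33m$.

It remains to check ranks one and two. If we chose $V_1=U_1$, the factors are at most $1$ and $12\mathrm e\,m$. If we chose $V_1=S_0$, then
$$\operatorname{Var}(V_1)\ge\frac{\nu_2}{72\mathrm e\,m^2}\ge\frac{\nu_1}{6m}.$$
In this case $V_2=S_1$, and (9) bounds the factor at rank two by $12\mathrm e\,m$.

**Proof of ii).** We have $\operatorname{Var}_1^*\ge1/m$ and $\operatorname{Var}_2^*\ge1$. By Lemma 10, every flag loses a factor of at least $m/\pi^2$ at rank one, or at least $m/(4+\pi^2/m)$ at rank two. Both exceed $m/10$. ∎

### A.8 Proof of Theorem 9

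**Proof of i).** Let $\Psi(A):=\sup_{x\in K}\langle x,Ax\rangle$. If $H$ is finite-dimensional, optimal subspaces exist by compactness, and Proposition 8 applies, with $V_k:=H$ for $k>\dim H$.

Otherwise, fix $N$. For $k\in[N]$, choose $U_k$ of dimension $k$ with $\Psi(Q_{U_k})\le d_k(K)^2+1/N$. Perform the alignments of Section A.4 inside $H_0:=U_1+\dots+U_N$. Inequality (2) then holds on all of $H$, since every projection in it acts as the identity on $H_0^\perp$. Step 2 of that section applies unchanged. It yields orthonormal vectors $v_1^N,\dots,v_N^N$ with
$$\|x\|^2-\sum_{i\le k}\langle x,v_i^N\rangle^2\le4d_k(K)^2+4/N\qquad(x\in K,\ k\le N).\tag{10}$$

By a diagonal argument, there is a subsequence along which $v_i^N$ converges weakly to some $v_i$ for every $i$. Let $V_k:=\operatorname{span}(v_1,\dots,v_k)$ and $A_k:=\sum_{i\le k}\langle\cdot,v_i\rangle v_i$. Bessel's inequality passes to the limit, so $0\preceq A_k\preceq I$. Hence $A_k=P_{V_k}A_kP_{V_k}\preceq P_{V_k}$. Taking the limit in (10) gives, for $x\in K$,
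$$\|Q_{V_k}x\|^2\le\|x\|^2-\langle x,A_kx\rangle\le4d_k(K)^2 .$$

**Proof of ii).** We may assume that $c\ge1$. Take the body $K$ from Step 2 of Section A.5, with $\rho=c^2$. Identify the functionals with vectors, and choose a flag with $\phi_1,\dots,\phi_k\in V_k$ for all $k$. By (4) and (6), there are $l$ and $y\in K\cap V_{k_l}^\perp$ with
$$\|y\|^2>c^2a_l\ge c^2d_{k_l}(K)^2 .$$
The first $k_l$ functionals vanish at both $y$ and $-y$. The decoder $D_{k_l}$ thus returns the same point for both, and its error on one of them is at least $\|y\|$. ∎
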